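# Simplifying the proof of random seed stability under subbagging via symmetry

Claude

*Autonomous unpublished manuscript*

## Summary

Williams & Schuler (2026) showed that subbagging makes every bounded regression algorithm stable across random seeds, and gave an explicit sufficient number of bags. Their proof invokes Bernstein's inequality. We give a short, self-contained proof based on the fact that the difference between two independent fits is symmetric. The half-angle formula and the bound $|\tanh y|\le |y|$ then replace the whole power series estimate behind Bernstein's inequality. The theorem is recovered with its original constants, simultaneously over the test set, and slightly fewer bags turn out to suffice.

*Some key words:* Bagging; Concentration inequality; Random seed; Symmetry.

## 1. Introduction

An estimate built from machine learning fits can change when only the random seed changes (Naimi et al., 2024; Schader et al., 2024). Suppose, for instance, that a reviewer reruns a trial analysis with the original code and data but a fresh seed. If the analysis averages many fits, the reviewer should obtain nearly the reported answer. Theorem 1 of Williams & Schuler (2026), their main result, says how many fits ensure this for the predictions of a subbagged algorithm. Related guarantees cover the deletion of a training point (Soloff et al., 2024) and aggregation over sample splits (Ritzwoller & Romano, 2023).

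We know of two earlier routes to this theorem. The first, taken by Williams & Schuler, is Bernstein's inequality followed by a union bound. The work then lies in Bernstein's inequality. Its usual proof expands the exponential function, bounds the terms of every order, applies $j!\ge 2\cdot3^{j-2}$ and sums a geometric series; see Boucheron et al. (2013, Ch. 2), or Norets & Stenborg Petterson (2026, Lemma B.1) for a compact recent account. The second route uses the sharper inequalities for symmetric summands of Sason (2013), extended by Fan et al. (2015). Sason replaces the exponential by a hyperbolic cosine, shows by a power series that $u\mapsto\cosh(\lambda u^{1/2})$ is convex, and optimizes over $\lambda$. The resulting exponent is transcendental, so a further inequality is needed to reach the stated number of bags.

In this note we keep the classical exponential Markov argument (Chernoff, 1952) and the passage to the hyperbolic cosine. The latter is also Sason's first step, and his argument is the closest to ours. We then finish with $|\tanh y|\le|y|$. This bound is itself standard: in the form $\log(1+u)\ge 2u/(2+u)$ for $u\ge0$, it is often used to tidy binomial tail bounds. What we add is the following:

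1. we bound the exponential moment of the difference between two fits in one line, with no series, higher moments or convexity lemma;
2. we deduce the theorem by one rational substitution, and find that its term $2\epsilon/3$ can be reduced; and
3. we carry the result over to Lipschitz functions of bagged predictions.

## 2. Formalizing seed stability

We use the setting of Williams & Schuler (2026). The training data $\mathcal D_n$, of size $n$, and a test set $\mathcal T$ of $k$ points are fixed. Given a dataset $\mathcal D$ and a seed $s$, a regression algorithm $\mathfrak F$ returns a function $\mathfrak F(\mathcal D,s)$ with values in $[0,1]$. Seeds are uniform on a finite set. Probabilities refer only to seeds and resampling, and $\epsilon>0$ and $\delta\in(0,1)$ throughout.

**Definition 1.** Let $f$ and $f'$ be the prediction functions from two independent runs of a procedure on $\mathcal D_n$. The procedure is *random seed $(\epsilon,\delta)$-stable* on $\mathcal D_n$ and $\mathcal T$ if $\operatorname{pr}\{|f(x)-f'(x)|\ge\epsilon\}\le\delta$ for every $x\in\mathcal T$.

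Exchanging the two runs reverses the sign of $f(x)-f'(x)$ without changing its distribution. The next lemma takes advantage of this. All proofs are in the Appendix.

**Lemma 1.** *Let $F$ and $F'$ be independent and identically distributed in $[0,1]$, with variance $\nu^2$. For $0<a<1$,*
$$
E\,e^{2a(F-F')}\le 1+\frac{4\nu^2a^2}{1-a^2}.
$$

## 3. Subbagging and symmetry

Bagging averages the fits of an algorithm over resamples of the data (Breiman, 1996). In subbagging, each resample is drawn without replacement (Andonova et al., 2002).

### 3.1. Symmetry controls the number of bags

Fix $\rho\in(0,1)$ with $m=\lfloor\rho n\rfloor\ge1$. Draw $V$ independent pairs $(s_v,B_v)$, each consisting of a seed and an independent, uniformly chosen $m$-element subset of $\{1,\dots,n\}$. Write $\mathcal D_n(B)$ for the observations indexed by $B$, and set
$$
F_v(x)=\mathfrak F\{\mathcal D_n(B_v),s_v\}(x),\qquad
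\bar F(x)=\frac1V\sum_{v=1}^V F_v(x),\qquad
\nu^2(x)=\operatorname{var}\{F_1(x)\}.
$$
Primes denote the same quantities in an independent run. For $w\ge0$, define
$$
\kappa(w,\epsilon)=\frac{(w+\epsilon)(w+2\epsilon)}{w+3\epsilon}
=w+\frac{2\epsilon^2}{w+3\epsilon}\;\le\; w+\frac23\epsilon. \tag{1}
$$

**Theorem 1.** *Let $\mathfrak F$ take values in $[0,1]$, and put $w=4\max_{x\in\mathcal T}\nu^2(x)$. For every $V\ge1$,*
$$
\operatorname{pr}\Big\{\max_{x\in\mathcal T}|\bar F(x)-\bar F'(x)|\ge\epsilon\Big\}
\le 2k\exp\Big\{-\frac{V\epsilon^2}{\kappa(w,\epsilon)}\Big\}. \tag{2}
$$
*Hence the subbagged algorithm is random seed $(\epsilon,\delta)$-stable on $\mathcal D_n$ and $\mathcal T$ if*
$$
V\ge\frac{\log(2k/\delta)}{\epsilon^2}\,\kappa(w,\epsilon), \tag{3}
$$
*and in particular if*
$$
V\ge\max_{x\in\mathcal T}\frac{\log(2k/\delta)}{\epsilon^2}\Big\{4\nu^2(x)+\frac23\epsilon\Big\}. \tag{4}
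$$

The sufficiency of (4) is Theorem 1 of Williams & Schuler (2026). Our proof uses only that, at each test point, the fits are independent and identically distributed in $[0,1]$. It therefore applies to any resampling distribution. Taking $V=1$, with the full dataset as the only possible bag, also gives their variance criterion for an unbagged algorithm.

The simplification lies in the exponential moment bound, which is the one substantial analytic step in the earlier routes. Markov's inequality and the union bound play their usual roles. The constant $2/3$, which in Bernstein's argument comes from the factorial estimate, here comes from dropping $w$ in the denominator of $2\epsilon^2/(w+3\epsilon)$.

Symmetry is essential to the argument: the Appendix shows that the exponent in (2) is false for summands that are merely centred and bounded. We do not claim a new best tail bound, since Theorem 1 of Sason (2013) is at least as sharp as (2).

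## 4. Consequences for debiased machine learning

Let $\mathfrak F_1,\dots,\mathfrak F_p$ be nuisance algorithms with values in $[0,1]$, each subbagged as in §3.1. They may share seeds and bags. Collect their subbagged predictions at the $n$ training points $x_1,\dots,x_n$ in $\bar\eta\in[0,1]^{np}$. Let $\nu_l^2(x_i)$ be the variance of a single fit of $\mathfrak F_l$ at $x_i$, and let $\Psi(\mathcal D_n,\bar\eta)$ be a real-valued estimator.

**Corollary 1.** *Suppose that $\Psi(\mathcal D_n,\cdot)$ is Lipschitz in the maximum norm with constant $L>0$, and put $w=4\max_{i,l}\nu_l^2(x_i)$. If*
$$
V\ge\frac{\log(2np/\delta)}{(\epsilon/L)^2}\,\kappa(w,\epsilon/L),
$$
*then two independent runs satisfy $\operatorname{pr}\{|\Psi(\mathcal D_n,\bar\eta)-\Psi(\mathcal D_n,\bar\eta')|\ge\epsilon\}\le\delta$.*

By (1), this contains Corollary 1 of Williams & Schuler (2026). Like that result, it concerns averages over all $V$ bags. Their central limit theorem for out-of-bag averages is a separate result, which we do not treat.

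## 5. Numerical illustration

The table gives the smallest integer $V$ satisfying each condition when $k=1$. The first row is the setting of the neural network experiment of Williams & Schuler (2026).

| $(\epsilon,\delta)$ | $\nu^2$ | Condition (4) | Condition (3) |
|---|---|---|---|
| $(0.1,\,0.1)$ | $0.25$ | 320 | 305 |
| $(0.1,\,0.1)$ | $0.04$ | 68 | 61 |
| $(0.01,\,0.01)$ | $0.0025$ | 884 | 795 |

The savings are a modest by-product of the proof. In the first row the variance is as large as possible, and the inequality of Hoeffding (1963) already gives $V=300$.

## Declaration of the use of generative AI

This note, including its proofs, was written by Claude, an AI system.

## References

Andonova, S., Elisseeff, A., Evgeniou, T. & Pontil, M. (2002). A simple algorithm for learning stable machines. In *Proc. ECAI*.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

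Breiman, L. (1996). Bagging predictors. *Mach. Learn.* **24**, 123–140.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23**, 493–507.

Fan, X., Grama, I. & Liu, Q. (2015). Exponential inequalities for martingales with applications. *Electron. J. Probab.* **20**, no. 1, 1–22.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Am. Statist. Assoc.* **58**, 13–30.

Naimi, A. I., Yu, Y.-H. & Bodnar, L. M. (2024). Pseudo-random number generator influences on average treatment effect estimates obtained with machine learning. *Epidemiology* **35**, 779–786.

Norets, A. & Stenborg Petterson, M. (2026). Adaptive Bayesian estimation of conditional densities based on orthogonal polynomials. arXiv:2610.39177.

Ritzwoller, D. M. & Romano, J. P. (2023). Reproducible aggregation of sample-split statistics. arXiv:2311.14204.

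Sason, I. (2013). Tightened exponential bounds for discrete-time conditionally symmetric martingales with bounded jumps. *Statist. Probab. Lett.* **83**, 1928–1936. arXiv:1201.0533.

Schader, L., Song, W., Kempker, R. & Benkeser, D. (2024). Don't let your analysis go to seed: on the impact of random seed on machine learning-based causal inference. *Epidemiology* **35**, 764–778.

Soloff, J. A., Barber, R. F. & Willett, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* **25**, 1–35.

Williams, N. & Schuler, A. (2026). Improving reproducibility by controlling random seed stability in machine learning based estimation via bagging. arXiv:2604.17694.

## Appendix A. Proofs

### Lemma 1

*Proof.* The difference $D=F-F'$ is symmetric, with $|D|\le1$ and $E(D^2)=2\nu^2$. Put $T=\tanh(aD)$. Since $|\tanh y|\le|y|$, we have $T^2\le a^2D^2\le a^2<1$. By symmetry and the half-angle formula,
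$$
E\,e^{2aD}=E\cosh(2aD)=1+E\Big(\frac{2T^2}{1-T^2}\Big)\le1+\frac{2a^2E(D^2)}{1-a^2}=1+\frac{4\nu^2a^2}{1-a^2}.\qquad\square
$$

### Theorem 1

*Proof.* If $w=0$, the two runs agree on $\mathcal T$ almost surely. Otherwise take $a=\epsilon/(w+\epsilon)\in(0,1)$, so that $wa^2/(1-a^2)=\epsilon^2/(w+2\epsilon)$. For each $x\in\mathcal T$, Markov's inequality and independence, followed by Lemma 1 and $1+u\le e^u$, give
$$
\begin{aligned}
\operatorname{pr}\{\bar F(x)-\bar F'(x)\ge\epsilon\}
&\le e^{-2aV\epsilon}\prod_{v=1}^V E\,e^{2a\{F_v(x)-F_v'(x)\}}\\
&\le\exp\Big\{-V\epsilon^2\Big(\frac{2}{w+\epsilon}-\frac1{w+2\epsilon}\Big)\Big\}
=\exp\Big\{-\frac{V\epsilon^2}{\kappa(w,\epsilon)}\Big\}.
\end{aligned}
$$
Summing over the $k$ test points and the two orderings of the runs proves (2). Under (3) the right-hand side of (2) is at most $\delta$, and (4) implies (3) by (1). $\square$

### Corollary 1

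*Proof.* The preceding proof uses no independence between test points. It therefore applies to the $np$ coordinates of $\bar\eta$ with tolerance $\epsilon/L$, and gives $\operatorname{pr}(\|\bar\eta-\bar\eta'\|_\infty\ge\epsilon/L)\le\delta$. Outside this event, the two values of $\Psi$ differ by less than $\epsilon$. $\square$

### Miscellaneous results

We verify the remark in §3.1 that the exponent in (2) fails without symmetry. This is not used in the proofs above.

*Proof.* Replace the differences $F_v(x)-F'_v(x)$ by $D_v=Z_v-1/3$, where the $Z_v$ are independent Bernoulli variables with mean $1/3$. Then $E(D_v)=0$ and $|D_v|\le1$, and the corresponding value of $w$ is $2E(D_v^2)=4/9$. For $0<\epsilon<2/3$, the large deviation theorem of Chernoff (1952) states that $-V^{-1}\log\operatorname{pr}(\sum_vD_v\ge V\epsilon)$ converges, as $V\to\infty$, to
$$
I(\epsilon)=\Big(\frac13+\epsilon\Big)\log(1+3\epsilon)+\Big(\frac23-\epsilon\Big)\log\Big(1-\frac{3\epsilon}2\Big).
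$$
As $\epsilon\to0$,
$$
I(\epsilon)=\frac94\epsilon^2-\frac98\epsilon^3+O(\epsilon^4),\qquad
\frac{\epsilon^2}{\kappa(4/9,\epsilon)}=\frac94\epsilon^2+O(\epsilon^4).
$$
Thus, for each sufficiently small $\epsilon$, the tail probability exceeds $2\exp\{-V\epsilon^2/\kappa(4/9,\epsilon)\}$ for all large $V$. $\square$
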